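\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Lo}{\mathcal{L}_0}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SG}{\mathcal{S}}
\newcommand{\TP}{\mathcal{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sln}{\mathfrak{sl}_n}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\proofof}[1]{\vskip 0.2cm\noindent\textit{Proof of #1}\par}
\newcommand{\cqfd}{\par\hfill$\Box$\vskip 0.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Controllability Times of Analytic Systems on Compact Manifolds}
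\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth controllable system on a compact manifold is known to be controllable in bounded time. The best bound, called the controllability time, is characterized here in two ways.

For continuous families of analytic systems with $d$ real parameters, the functions that occur are exactly the upper semicontinuous functions from $\R^d$ to $[0,+\infty]$. For polynomial systems with rational coefficients on spheres, the numbers that occur are exactly the upper semicomputable ones, so that some of them are not computable.

Both statements also hold for controllability at exact time. All these functions and numbers are realized by bilinear systems with one unbounded input, on a sphere whose dimension is large but depends only on $d$.

Applications are given to small time controllability, to the estimation of controllability times, and to invariant and linear systems on $SL_n(\R)$.
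\end{abstract}

\section{Introduction.}

This paper is about the time needed to control a system
$$
(\Sigma) \qquad\qquad\qquad \dot{x}=f(x,u)
$$
on a compact manifold. Jouan proved in \cite{Jouan11} that if a smooth system is controllable, then any two points can be joined within a time that does not depend on them. He also gave conditions under which all the transfers can have the same duration, and these conditions hold for every controllable analytic system on a sphere of dimension at least $2$. Two numbers are thus attached to $(\Sigma)$: the infimum $T_f$ of the times within which it is controllable, and the infimum $T_e$ of the times at which it is exactly controllable. The proofs of \cite{Jouan11} go by compactness and say nothing about their values.

These values have been computed or estimated for particular classes, mostly on compact Lie groups and their homogeneous spaces (see \cite{AC06}, \cite{BM06} and, for the case $T_f=0$, \cite{ABGS17}). We ask what they can be in general.

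\vskip 0.2cm

The first answer (Section \ref{characterization}, Theorem \ref{functions}) describes how they depend on the system:

\textit{A function $\tau:\R^d\to[0,+\infty]$ is the time $T_f$ (or the time $T_e$) of a continuous family of analytic systems on a compact manifold if and only if it is upper semicontinuous. In that case $\tau=T_f=T_e$ for the projection on a sphere of a family
$$
\dot\xi=(A(\lambda)+uB)\xi,\qquad u\in\R,
$$
where $A(\lambda)$ is affine in $\lambda$ and the size of the matrices depends only on $d$.}

For instance there is a line of bilinear systems, all of them controllable, which are controllable in arbitrarily small time exactly when the parameter is irrational.

\vskip 0.2cm

The second answer (Theorem \ref{numbers}) concerns a single system:

\textit{A number in $[0,+\infty]$ is the time $T_f$ (or the time $T_e$) of a polynomial system with rational coefficients on a sphere if and only if it is the infimum of a recursively enumerable set of positive rationals. Bilinear systems with one unbounded input, in one fixed dimension, give all these numbers.}

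Hence there are two rational matrices for which the time provided by Jouan's theorem is finite and is not a computable number. The statement is modelled on the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM10}, but the proofs are unrelated.

\vskip 0.2cm

The necessity of the two conditions is proved in Section \ref{semicontinuity}. It is the easy half, and follows the argument by which Sussmann showed that controllability is an open property \cite{Sussmann76}. The main work is the construction, in Section \ref{realization}, of a bilinear system with a prescribed time (Theorem \ref{main}).

The earlier negative results that we know of bear on other questions. Sontag proved that deciding the controllability of bilinear systems is NP-hard \cite{Sontag88}. Many problems on products of matrices are undecidable (see the survey \cite{BT00}), among them the existence of a common invariant cone \cite{Protasov10}, which is the closest to our construction. Hilbert's tenth problem has been encoded in quantum control with finitely many pulses \cite{BP20}, and the uniform stability of switched linear systems in continuous time was recently shown to be undecidable \cite{Sw27}. Such reductions transmit a yes or no answer. To prescribe the value of a time, the system must carry out a search of unbounded length in an arbitrarily short time, and must nevertheless be unable to gain anything on a given clock.

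Three classical tools are used: the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich93}, the computation of polynomials by products of elementary matrices \cite{BC92}, and the enlargement technique of Jurdjevic and Kupka \cite{JK81}. The dimension comes from the first of them. It is large and we do not estimate it. The unboundedness of the input is essential (see the remark in Section \ref{estimates}).

\vskip 0.2cm

Section \ref{applications} draws some consequences. For rational bilinear systems with one unbounded input on a suitable sphere, small time controllability is $\Pi^0_2$-complete. It is therefore undecidable even with an oracle for the halting problem, whereas such an oracle decides controllability. Moreover no algorithm approximates the time of these systems, even when it is known to be at most $1$. Finally, the exact time of invariant and of linear systems on $SL_n(\R)$ can be prescribed up to a factor that depends only on $n$.


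\section{Preliminaries}\label{preliminaries}

The state space $N$ is a connected analytic manifold of dimension $\nu\geq 1$, and the control takes its values in a nonempty set $\U$. The system is \textit{analytic} if each vector field $f(.,u)$ is. All the vector fields met below are complete, and the flow of $f(.,u)$ is written $\phi^u_s$. The inputs are piecewise constant. A \textit{continuous family} is given by vector fields $f(\lambda,.,u)$, $\lambda\in\R^d$, such that $f(.,.,u)$ is continuous for each $u$.

As in \cite{Jouan11}, the sets reachable from $x$ at time $t$, in time at most $t$, and in any time are written $\A(x,t)$, $\A(x,\leq t)$ and $\A(x)$. The two \textit{controllability times} are
$$
\begin{array}{l}
T_f=\inf\{t>0;\ \A(x,\leq t)=N \mbox{ for all } x\in N\},\\[1mm]
T_e=\inf\{t>0;\ \A(x,t)=N \mbox{ for all } x\in N\},
\end{array}
$$
with $\inf\emptyset=+\infty$. We have $T_f\leq T_e$, and each of the two properties, once true for some $t$, is true for all larger ones. On a compact manifold $T_f<+\infty$ if and only if the system is controllable \cite{Jouan11}. The system is \textit{small time controllable} if $T_f=0$.

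\vskip 0.2cm

Let $\Li$ be the Lie algebra generated by the $f(.,u)$, and $\Lo$ the ideal generated by their differences. We use two classical facts about analytic systems.

\begin{itemize}
\item[(F1)] (\cite{SJ72}) The set $\A(x)$ has interior points if and only if $\Li$ has rank $\nu$ at $x$. The set $\A(x,t)$ has interior points for some $t>0$ if and only if $\Lo$ has rank $\nu$ at $x$, and it then has interior points for every $t>0$.
\item[(F2)] (Krener's construction \cite{Krener74}) If $\Li$ has rank $\nu$ everywhere, then for all $x$ and $\epsilon>0$ there are $u_1,\dots,u_\nu$ such that $(s_1,\dots,s_\nu)\mapsto\phi^{u_\nu}_{s_\nu}\circ\dots\circ\phi^{u_1}_{s_1}(x)$ is a local diffeomorphism at some point where the $s_i$ are positive and have sum less than $\epsilon$.
\end{itemize}

Given two $n\times n$ matrices, the \textit{bilinear system} $(A,B)$ is the radial projection on the sphere $\Sp$ of $\dot\xi=(A+uB)\xi$, that is
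$$
\dot\xi=(A+uB)\xi-\langle\xi,(A+uB)\xi\rangle\,\xi,\qquad u\in\R .
$$
Its set of transition matrices at time $t$ is
$$
\RR_t=\{e^{s_k(A+u_kB)}\cdots e^{s_1(A+u_1B)};\ s_i>0,\ s_1+\dots+s_k=t\}.
$$
If $A$ and $B$ are traceless then $\RR_t\subset SL_n(\R)$, and its interior and closure are taken in that group.

\vskip 0.2cm

A system on a sphere is \textit{rational} if $f$ is polynomial in $(x,u)$ with rational coefficients and $\U$ is $\R^l$ or $[-1,1]^l$. A number in $[0,+\infty]$ is \textit{upper semicomputable} if it is the infimum of a recursively enumerable (r.e.) set of positive rationals. A subset of a Euclidean space is \textit{effectively open} if it is the union of an r.e. family of open balls with rational centers and radii. Rational boxes give the same notion.

A function $\tau:\R^p\to[0,+\infty]$ is upper semicontinuous if and only if the set $\{(\mu,s)\in\R^{p+1};\ s>\tau(\mu)\}$ is open. We call $\tau$ \textit{effectively upper semicontinuous} if this set is effectively open. We shall need the following theorem.

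\begin{itemize}
\item[(F3)] (\cite{Matiyasevich93}) For every r.e. set $\mathcal{E}\subset\Z^l$ there is a polynomial $D$ with integer coefficients such that $a\in\mathcal{E}$ if and only if $D(a,w)=0$ for some tuple $w$ of integers.
\end{itemize}

Finally $\N$ contains $0$, and $\cone(X)$ stands for the set of finite linear combinations of elements of $X$ with nonnegative coefficients.


\section{Semicontinuity of the controllability times}\label{semicontinuity}

\begin{theorem}\label{necessity}
\begin{enumerate}
\item For a continuous family of analytic systems on a compact manifold, $T_f$ and $T_e$ are upper semicontinuous functions of the parameter.
\item The relations $T_f<\rho$ and $T_e<\rho$, between a rational system on a sphere and a rational number $\rho$, are r.e. In particular both times of a rational system are upper semicomputable.
\end{enumerate}
\end{theorem}

Both parts come from the fact that controllability in a given time has a finite certificate.

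\begin{lemma}\label{certificate}
Let $(\Sigma)$ be analytic, let $t>T_e$, and let $x,y\in N$. There exist $u_1,\dots,u_k\in\U$, an affine map $s:\R^\nu\to\R^k$, a chart $\chi$, and compact neighborhoods $D$ of $x$ and $D'$ of $y$ with the following property. Put $\Theta(z,x')=\phi^{u_k}_{s_k(z)}\circ\dots\circ\phi^{u_1}_{s_1(z)}(x')$. Then for $|z|\leq 1$, $x'\in D$ and $y'\in D'$, the points $\Theta(z,x')$ and $y'$ are in the domain of $\chi$, and
\begin{equation}\label{cert}
s_i(z)>0,\qquad \sum_i s_i(z)=t,\qquad |\chi(\Theta(z,x'))-z|<\tfrac12,\qquad |\chi(y')|<\tfrac12 .
\end{equation}
One can take for $\chi$ any given chart around $y$, followed by an invertible affine map. If only $t>T_f$, the same holds with $\sum_i s_i(z)<t$.
\end{lemma}

\proofof{Lemma \ref{certificate}}

Let $t>T_e$. By (F1) the rank of $\Lo$ is $\nu$ everywhere, so the vector fields $(f(.,u),1)$ generate a Lie algebra of rank $\nu+1$ on $N\times\R$. Apply (F2) to them at $(x,0)$, with $\epsilon=t-T_e$, and let the $\nu+1$ durations vary with their sum fixed. This gives a local diffeomorphism onto a neighborhood of some $x_1\in N$. The time left is greater than $T_e$, so we can append a fixed input which steers $x_1$ to $y$ in exactly that time. We obtain a map $z\mapsto\Theta(z,x)$ which is a local diffeomorphism at $0$ and sends $0$ to $y$.

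Normalize a chart $\chi$ so that $\chi(\Theta(z,x))=z+o(|z|)$. If we replace $s(z)$ by $s(\eta z)$ and $\chi$ by $\chi/\eta$, with $\eta>0$ small, then (\ref{cert}) holds for $(x',y')=(x,y)$, and hence on a neighborhood of this pair. For $t>T_f$ the proof is the same, with (F2) applied on $N$.
\cqfd

\proofof{Theorem \ref{necessity}}

If (\ref{cert}) holds, the map $z\mapsto z-\chi(\Theta(z,x'))+\chi(y')$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(z,x')=y'$. Call \textit{certificate for $t$} a finite list of data satisfying (\ref{cert}) such that the interiors of the sets $D\times D'$ cover $N\times N$. If a certificate for $t$ exists then $T_e\leq t$. Conversely there is one for each $t>T_e$, by Lemma \ref{certificate} and compactness.

In a continuous family the flows depend continuously on $\lambda$. A certificate for the parameter $\lambda_0$ thus remains one for all nearby parameters, and $T_e$ is upper semicontinuous.

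Now let the system and $t>T_e$ be rational. Take for charts the stereographic projections from the two poles, followed by affine maps. Take for $D$ and $D'$ traces of closed rational balls, such that the products of the corresponding open balls cover $N\times N$. The condition $\sum s_i=t$ defines a rational affine space of maps $s$, and the other conditions are open. Hence the $u_i$ and all the affine maps can be chosen rational.

For such data the conditions on $s$ are decidable. The other ones, and the covering condition, say that products of spheres and closed balls are contained in effectively open sets, because the flow of a rational polynomial vector field on a sphere is computable. When true they are therefore verified in finite time, by finding a finite subcover. So the relation $T_e<\rho$, which holds if and only if some rational $t<\rho$ has a rational certificate, is r.e.

The same arguments apply to $T_f$.
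\cqfd


\section{Bilinear systems with a prescribed time}\label{realization}

\begin{theorem}\label{main}
Let $\tau:\R^p\to[0,+\infty]$ be effectively upper semicontinuous. There exist an integer $n$ and matrices $A_0,\dots,A_p,B\in\sln(\Q)$ such that for every $\mu\in\R^p$ the bilinear system $(A,B)$, where $A=A_0+\sum_i\mu_iA_i$, has the following properties.
\begin{enumerate}
\item The matrices $A$ and $B$ generate the Lie algebra $\sln(\R)$.
\item There are a point $\xi_0\in\Sp$ and a closed hemisphere which contains $\A(\xi_0,t)$ for every real $t$ with $0\leq t\leq\tau(\mu)$.
\item If $t>\tau(\mu)$, any point of $\Sp$ is sent to any other by an element of $\Int(\RR_t)$.
\end{enumerate}
In particular $T_f=T_e=\tau(\mu)$.
\end{theorem}

The idea is as follows. A part of the drift translates a variable $s$ at unit speed. With large inputs one can, in a negligible time, choose integers $k$ and multiply the state by the value $F(\mu,s,k)$ of a polynomial. This polynomial is nonnegative as long as $s\leq\tau(\mu)$, and the state is then trapped in a cone. As soon as $s>\tau(\mu)$ a negative value is available, and one change of sign turns out to be enough to go everywhere.

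Four lemmas are needed. Throughout the section
$$
I_\mu=\{s\in\R;\ 0\leq s\leq\tau(\mu)\}.
$$

\begin{lemma}\label{diophantine}
There is a polynomial $F(\mu,s,k_1,\dots,k_r)$ with rational coefficients such that $F\geq-1$ on $\R^{p+1+r}$ and
$$
s\in I_\mu\quad\Longleftrightarrow\quad F(\mu,s,k)\geq 0\ \mbox{ for all } k\in\N^r .
$$
\end{lemma}

\proofof{Lemma \ref{diophantine}}

Let $l=p+1$. The set $\Omega=\{(\mu,s);\ s\notin I_\mu\}$ is the union of an r.e. family of rational open balls of $\R^l$. Let $\mathcal{E}$ be the set of $(a,b)\in\Z^l\times\Z$ such that $b\geq1$ and the closed ball of center $a/b$ and radius $l/b$ lies in one of them. This set is r.e., and a point $\omega$ belongs to $\Omega$ if and only if $|b\omega-a|<l$ for some $(a,b)\in\mathcal{E}$. With $D$ given by (F3), put
$$
F=l^{-2}|b\omega-a|^2-1+D(a,b,w)^2,\qquad \omega=(\mu,s).
$$
For integer $a,b,w$ we have $F<0$ if and only if $D(a,b,w)=0$ and $|b\omega-a|<l$. It remains to write each integer unknown as the difference of two natural ones.
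\cqfd

The next lemma turns $F$ into a pair of matrices. Given two endomorphisms $P_0,P_1$ of a space $V$, we write $\M$ for the semigroup they generate, and we say that $x\in V$ is \textit{spanning} if $\cone(\M x)=V$. If $x$ is spanning then so is $-x$.

\begin{lemma}\label{discrete}
There exist a space $V=\R^m$, a vector $v\neq0$, a rational nilpotent matrix $Q$, and two matrices $P_0,P_1$ which are affine functions of $\mu$ with rational coefficients, such that for every $\mu$:
\begin{enumerate}
\item[(a)] $P_0$ has finite order, and $P_0+P_1$ and $P_0-P_1$ are invertible;
\item[(b)] $\M$ spans $\mathrm{End}(V)$, and for every $x\neq0$ the set $\M x$ contains a nonzero multiple of $v$;
\item[(c)] $e^{sQ}v$ is spanning for every real $s\notin I_\mu$;
\item[(d)] there is a nondecreasing family $(K_t)_{t\in I_\mu}$ of closed convex cones, invariant under $P_0$ and $P_1$ and all contained in one closed half-space, such that $v\in K_0$ and $e^{sQ}K_t\subset K_{t+s}$ whenever $s,t\geq0$ and $t+s\in I_\mu$.
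\end{enumerate}
\end{lemma}

\proofof{Lemma \ref{discrete}}

\textit{Step 1: translations.} Let $\delta\geq2$ be an even integer which bounds the degree of $F$. For $z=(z_0,\dots,z_{r+1})\in\R^{r+2}$ put
$$
G(z)=F(\mu,z_0,z_1,\dots,z_r)+z_{r+1}^\delta+(z_0z_1\cdots z_{r+1})^\delta .
$$
Then $G\geq0$ where $z_{r+1}\geq1$, and $G>0$ where $z_{r+1}\geq2$. Let $e_0,\dots,e_{r+1}$ be the canonical basis of $\R^{r+2}$, and let
$$
a_i=e_i\quad(1\leq i\leq r+1),\qquad a_{r+2}=e_0+e_{r+1},\qquad \Gamma=\sum_i\N a_i .
$$
The points of $\Gamma$ whose last coordinate vanishes are the $(0,k,0)$, $k\in\N^r$. By Lemma \ref{diophantine},
\begin{equation}\label{signs}
\begin{array}{l}
G\geq0 \mbox{ on } se_0+\Gamma \mbox{ if } s\in I_\mu,\\
G \mbox{ takes both signs on } se_0+\Gamma \mbox{ if } s\notin I_\mu .
\end{array}
\end{equation}

Let $\mathcal{P}$ be the space of polynomials of degree at most $\delta$ in each $z_i$. Let $E$ be its dual, with the basis dual to the monomials, and let $\ev_z\in E$ be the evaluation at $z$. The transpose $S_a$ of the translation $\pi\mapsto\pi(.+a)$ of $\mathcal{P}$ satisfies $S_a\ev_z=\ev_{z+a}$. The $S_{a_i}$ are rational, and $S_{se_0}=e^{sQ_0}$ with $Q_0$ rational and nilpotent. Define a linear form on $E$ by $\ell(\zeta)=\zeta(G)$, so that $\ell(\ev_z)=G(z)$. We claim that
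\begin{equation}\label{minimal}
\mbox{the } \ev_a,\ a\in\Gamma, \mbox{ span } E,\qquad \mbox{and the } \ell\circ S_a,\ a\in\Gamma, \mbox{ span } E^* .
\end{equation}
The $a_i$ form a basis of $\R^{r+2}$, so a polynomial which vanishes on $\Gamma$ is zero. This gives the first assertion. For the same reason, if $\zeta(G(.+a))=0$ for all $a\in\Gamma$, then this holds for all real $a$, and $\zeta$ vanishes on every partial derivative of $G$. Now the monomial $(z_0\cdots z_{r+1})^\delta$ has coefficient $1$ in $G$. Hence each monomial of $\mathcal{P}$ occurs in some derivative of $G$ whose other monomials are proper divisors of it. The derivatives of $G$ therefore span $\mathcal{P}$, and $\zeta=0$.

\vskip 0.1cm

\textit{Step 2: affine dependence on $\mu$.} Number the coordinates of $E$ so that the first one corresponds to $(z_0\cdots z_{r+1})^\delta$. Then $\ell(\zeta)=\zeta_1+\sum_{j\geq2}c_j(\mu)\zeta_j$, where the $c_j$ are rational polynomials. Let $\varepsilon_{ij}(c)$, $i\neq j$, be the identity matrix with $c$ added in position $(i,j)$. Then
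$$
\ell(\zeta)=(U\zeta)_1,\qquad U=\prod_{j\geq2}\varepsilon_{1j}(c_j(\mu)).
$$
For distinct $i,j,k$ we have
$$
\varepsilon_{ij}(c+c')=\varepsilon_{ij}(c)\varepsilon_{ij}(c'),\qquad
\varepsilon_{ij}(cc')=\varepsilon_{ik}(c)\varepsilon_{kj}(c')\varepsilon_{ik}(-c)\varepsilon_{kj}(-c').
$$
Since $\dim E\geq3$, it follows as in \cite{BC92} that $U$ and $U^{-1}$ are products of matrices $\varepsilon_{ij}(c)$ with $c$ rational and affine in $\mu$. After adding identity factors, we obtain invertible matrices $C_0,\dots,C_L$ and an index $i_0$, with $r+2<i_0<L/2$, such that each $C_{i+1}C_i^{-1}$ is rational and affine in $\mu$, and
$$
C_{i_0}=U,\qquad C_i=I\ \mbox{ for } i\leq r+2 \mbox{ and for } i\geq L/2 .
$$

Let $V$ be the direct sum of $L$ copies of $E$, indexed by $\Z/L\Z$. We identify $E$ with copy $0$ and put $v=\ev_0$. Let $Q$ act as $Q_0$ on copy $0$ and as zero on the other copies. Define $J$ and $H$ by
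$$
(Jx)_{i+1}=C_{i+1}C_i^{-1}x_i\quad(0\leq i<L),
$$
$$
(Hx)_{-i}=S_{a_i}x_i\quad(1\leq i\leq r+2),\qquad (Hx)_{-i_0}=(x_{i_0})_1\,\ev_0,
$$
the other components of $Hx$ being zero. As $H$ does not depend on $\mu$, the matrices
$$
P_0=J,\qquad P_1=JH
$$
are rational and affine in $\mu$.

\vskip 0.1cm

\textit{Step 3: verification.} Fix $\mu$ and use the coordinates $\tilde x_i=C_i^{-1}x_i$. The map $J$ becomes the cyclic shift, and $Q$ is unchanged. The map $H$ sends copy $i$ to copy $-i$ by $S_{a_i}$ if $1\leq i\leq r+2$, by $R:\zeta\mapsto\ell(\zeta)\ev_0$ if $i=i_0$, and by zero otherwise.

We have $J^L=I$, and $H^2=0$ because $i_0<L/2$. Since $P_0\pm P_1=J(I\pm H)$, this proves (a). It also shows that $\M$ contains $I$, $J^{-1}$ and $H$.

On $E$, the product $J^iHJ^i$ acts as $S_{a_i}$ for $1\leq i\leq r+2$, and as $R$ for $i=i_0$. The map $JHJ$ sends copy $i$ to copy $-i$, and vanishes on it unless $0\leq i<L/2$. Its square therefore vanishes on all copies but $E$, where it equals $S_{2a_1}$. Consequently $\M$ contains all the maps
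$$
x\longmapsto \ell(S_bS_{2a_1}\tilde x_j)\,J^i\ev_a,\qquad a,b\in\Gamma,\quad i,j\in\Z/L\Z .
$$
By (\ref{minimal}) they span $\mathrm{End}(V)$, and those with $i=0$ and $a=0$ give the second half of (b).

For $b\in\Gamma$ we have $RS_be^{sQ}v=G(se_0+b)v$. If $s\notin I_\mu$, then by (\ref{signs}) the set $\M e^{sQ}v$ contains a positive and a negative multiple of $v$. As $\M v$ spans $V$, this proves (c).

Finally let $K_t$ be the set of $x$ such that every $\tilde x_i$ lies in the closure of $\cone\{\ev_z;\ z\in[0,t]e_0+\Gamma\}$. For $t\in I_\mu$ the form $\ell$ is nonnegative on this closure by (\ref{signs}). The closure is thus invariant under $R$ as well as under the $S_{a_i}$. Hence $K_t$ is invariant under $J$ and $H$, and it lies in the half-space $\ell(x_0)\geq0$. The other assertions of (d) follow from $e^{sQ_0}\ev_z=\ev_{z+se_0}$.
\cqfd

We can now define the system. Fix an even integer $q\geq m+3$ and consider the Fej\'er kernel
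$$
\alpha(\theta)=\left(\frac{\sin q\theta}{2q\sin(\theta/2)}\right)^2=\sum_{|k|<2q}\frac{2q-|k|}{4q^2}\,e^{ik\theta}.
$$
It is nonnegative, equals $1$ on $2\pi\Z$, and vanishes at the other multiples of $\pi/q$. The matrix function $P(\theta)=\alpha(\theta)P_0+\alpha(\theta-\pi)P_1$ therefore satisfies
\begin{equation}\label{nodes}
P(0)=P_0,\qquad P(\pi)=P_1,\qquad P(j\pi/q)=0\quad\mbox{for } j\in\Z\setminus q\Z .
\end{equation}
In particular $P(\pi/2)=0$. For $|k|<2q$ its Fourier coefficient $\hat P_k$ is a positive rational multiple of $P_0+(-1)^kP_1$, and is invertible.

Let $\TP$ be the space of real trigonometric polynomials of degree less than $2q$ with values in $V$. Using the functions $\cos k\theta$ and $\sin k\theta$, we identify $V\times\TP$ with $\R^n$, where $n=4qm$. For $(x,y)\in V\times\TP$ put
\begin{equation}\label{system}
A(x,y)=\bigl(Qx+y(\pi/2),\ P(.)x\bigr),\qquad B(x,y)=(0,\ y+y')-\beta\,(x,y),
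\end{equation}
where $y'=dy/d\theta$ and $\beta=(n-m)/n$. Both matrices are traceless, $B$ is rational, and $A$ is affine in $\mu$ with rational coefficients. For $a\in\R$ let
$$
X_a(x,y)=(0,P(.-a)x),\qquad Y_a(x,y)=(y(a),0),\qquad Z(x,y)=(Qx,0).
$$
Then $X_a^2=Y_a^2=0$ and $A=Z+X_0+Y_{\pi/2}$. For every real $s$,
\begin{equation}\label{conjugation}
e^{sB}(x,y)=e^{-\beta s}\bigl(x,\ e^sy(.+s)\bigr),\qquad e^{sB}Ae^{-sB}=Z+e^sX_{-s}+e^{-s}Y_{\pi/2-s},
\end{equation}
and, because $P(\pi/2)=0$,
\begin{equation}\label{clock}
e^{sA}(x,0)=\Bigl(e^{sQ}x,\ P(.)\int_0^se^{s'Q}x\,ds'\Bigr).
\end{equation}
Let $\SG\subset SL_n(\R)$ be the semigroup generated by the matrices $e^{sB}$, $I+cX_a$ and $I+cY_a$, for $s,a\in\R$ and $c\geq0$. The next lemma shows that its elements cost no time.

\begin{lemma}\label{fast}
For every $t>0$ we have $\SG\,\overline{\RR_t}\,\SG\subset\overline{\RR_t}$ and $\Int(\RR_t)\neq\emptyset$. The $X_a$ and $Y_a$ generate $\sln(\R)$, and so do $A$ and $B$.
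\end{lemma}

\proofof{Lemma \ref{fast}}

The matrices which are limits of elements of $\RR_{t_k}$, with $t_k\to0$, form a semigroup. It contains $e^{sB}=\lim_{t\to0}e^{t(A+(s/t)B)}$. By (\ref{conjugation}), for $c>0$ and $k\to+\infty$,
$$
\begin{array}{ll}
e^{sB}\exp(ce^{-s}A)e^{-sB}\longrightarrow I+cX_a & \mbox{along } s=2\pi k-a,\\[1mm]
e^{sB}\exp(ce^{s}A)e^{-sB}\longrightarrow I+cY_a & \mbox{along } s=\pi/2-a-2\pi k,
\end{array}
$$
and the durations $ce^{-s}$ and $ce^{s}$ tend to $0$ along the respective sequences. So this semigroup contains $\SG$. A short extra duration can be compensated by shortening one piece of an input of length $t$, and the inclusion follows.

Let $\g$ be the complex Lie algebra generated by the $X_a$ and $Y_a$. The space $\mathbb{C}^n$ is a sum of copies of $V\otimes\mathbb{C}$: one for $x$, indexed by $*$, and one for each frequency $|k|<2q$. For indices $i\neq j$, write $[M]_{ij}$ for the block matrix which maps copy $j$ to copy $i$ by $M$, and let $\g_{ij}=\{M;\ [M]_{ij}\in\g\}$. Taking brackets gives $\g_{ij}\g_{jl}\subset\g_{il}$ for distinct $i,j,l$. Since
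$$
X_a=\sum_ke^{-ika}[\hat P_k]_{k*}\qquad\mbox{and}\qquad Y_a=\sum_ke^{ika}[I]_{*k},
$$
we have $\hat P_k\in\g_{k*}$ and $I\in\g_{*k}$. Hence for two frequencies $l\neq k$,
$$
\hat P_l\,\g_{*k}\subset\g_{lk}\subset\g_{*k}.
$$
As $l$ can be given either parity, the space $\g_{*k}$ is stable under left multiplication by $P_0$ and $P_1$. It contains $I$, so by Lemma \ref{discrete}(b) it contains every matrix. The same is then true of $\g_{lk}\supset\hat P_l\g_{*k}$ and of $\g_{l*}\supset\g_{lk}\hat P_k$. The off-diagonal blocks generate $\sln(\mathbb{C})$, so the $X_a$ and $Y_a$ generate $\sln(\R)$ over $\R$.

The Lie algebra generated by $A$ and $B$ is closed and contains the matrices $e^{\pm s}e^{sB}Ae^{-sB}$. By (\ref{conjugation}) it contains the $X_a$ and $Y_a$, and it equals $\sln(\R)$. This algebra is simple, so it is also the ideal generated by $B$. Applying (F1) to the system $\dot g=(A+uB)g$ on $SL_n(\R)$ gives $\Int(\RR_t)\neq\emptyset$.
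\cqfd

For $\xi\in\R^n$, let $C^+(\xi)$ and $C^-(\xi)$ be the closures of $\R_{>0}\,\SG\xi$ and $\R_{>0}\,\SG^{-1}\xi$.

\begin{lemma}\label{registers}
There is a nonempty open set $O\subset\TP$ such that, for $C=C^+$ and for $C=C^-$:
\begin{enumerate}
\item[(a)] if $\xi\neq0$, then $C(\xi)$ contains $(v,0)$ or $(-v,0)$;
\item[(b)] if $\xi=(x,y)$ and $x$ is spanning, then $C(\xi)\supset V\times O$.
\end{enumerate}
\end{lemma}

\proofof{Lemma \ref{registers}}

The involution $\sigma(x,y)=(-x,y)$ commutes with $B$ and anticommutes with the $X_a$ and $Y_a$. Hence $\SG^{-1}=\sigma\SG\sigma$ and $C^-(\xi)=\sigma C^+(\sigma\xi)$. It is thus enough to deal with $C=C^+(\xi)$. This set is closed, and stable under $\SG$ and under positive scalars.

If $(x,y)\in C$, then $(x,e^{2\pi k}y)\in C$ for all $k\in\Z$ by (\ref{conjugation}). Therefore
\begin{equation}\label{erase}
(x,y)\in C\quad\Longrightarrow\quad (x,0)\in C\ \mbox{ and }\ (0,y)\in C .
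\end{equation}
Let $\mathcal{Y}=\{y;\ (0,y)\in C\}$, and write $\cone(y)$ for $\cone\{y(\theta);\ \theta\in\R\}$. Applying to $(0,y)$ some matrices $I+cY_\theta$, then $I+X_a$, and then (\ref{erase}), we get for every $a$
\begin{equation}\label{rule}
y\in\mathcal{Y},\ \ x\in\cone(y)\quad\Longrightarrow\quad (x,y)\in C\ \mbox{ and }\ y+P(.-a)x\in\mathcal{Y}.
\end{equation}

We now use $y$ as a memory with $q$ registers. For $b=(b_0,\dots,b_{q-1})\in V^q$ put
$$
y_b=\sum_{j=0}^{q-1}P(.-j\pi/q)\,b_j,\qquad\mbox{and}\qquad\mathcal{B}=\{b;\ y_b\in\mathcal{Y}\}.
$$
The set $\mathcal{B}$ is closed and stable under positive scalars. By (\ref{nodes}), the values of $y_b$ at $j\pi/q$ and $j\pi/q+\pi$ are $P_0b_j$ and $P_1b_j$. By (\ref{rule}), $\mathcal{B}$ is therefore stable under the operation of adding $cP_ib_j$ to $b_l$, for any $c\geq0$, $i\in\{0,1\}$ and $j,l$, equal or not.

Let $b\in\mathcal{B}$ with $b_1=0$, and let $l\geq2$, $c\geq0$ and $W=P_{i_k}\cdots P_{i_1}\in\M$. We may assume $k\geq2$, since $P_0$ has finite order. For $\epsilon>0$, add $\epsilon^{k-1}P_{i_1}b_0$ to $b_1$. Then add $\epsilon^{-1}P_{i_j}b_1$ to $b_1$, successively for $j=2,\dots,k-1$. At this stage
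$$
b_1=\epsilon\,(P_{i_{k-1}}+\epsilon I)\cdots(P_{i_2}+\epsilon I)P_{i_1}b_0 .
$$
Add $c\epsilon^{-1}P_{i_k}b_1$ to $b_l$ and let $\epsilon\to0$. In the limit $b_1$ is again zero, $cWb_0$ has been added to $b_l$, and nothing else has changed.

Suppose that $(x,0)\in C$. Applying $I+X_0$ and (\ref{erase}) shows that $(x,0,\dots,0)\in\mathcal{B}$. By what precedes, $(x,0,b_2,\dots,b_{q-1})\in\mathcal{B}$ for all $b_l\in\cone(\M x)$. Multiplying the $b_l$ by a large number and dividing the result by it, we obtain in the limit
\begin{equation}\label{load}
(0,0,b_2,\dots,b_{q-1})\in\mathcal{B}\qquad\mbox{for all } b_2,\dots,b_{q-1}\in\cone(\M x).
\end{equation}

Let us prove (a). If $\xi\neq0$, then by (\ref{erase}) and (\ref{rule}) the set $C$ contains some $(x,0)$ with $x\neq0$. By Lemma \ref{discrete}(b) there is $W\in\M$ such that $Wx$ is a nonzero multiple of $v$. Take $b_2=P_0^{-1}Wx$ in (\ref{load}). Then $Wx$ is a value of $y_b$, and $(Wx,0)\in C$ by (\ref{rule}) and (\ref{erase}).

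Let us prove (b). As $q-2\geq m+1$, we can fix $b^*=(0,0,b_2,\dots,b_{q-1})$ such that $\cone\{b_2,\dots,b_{q-1}\}=V$. The polynomial $y^*=y_{b^*}$ satisfies $\cone(y^*)=V$, and this is an open condition. The functions $P(.-a)w$, for $a\in\R$ and $w\in V$, span $\TP$ because every $\hat P_k$ is invertible. Choose a basis $(f_j)$ of $\TP$ among them, and choose $\epsilon>0$ so small that $\cone(y)=V$ on the box
$$
O=\Bigl\{y^*+\sum_jc_jf_j;\ |c_j|<\epsilon\Bigr\}.
$$
This box does not depend on $\xi$. If $\xi=(x,y)$ with $x$ spanning, then $y^*\in\mathcal{Y}$ by (\ref{erase}) and (\ref{load}). Rule (\ref{rule}) allows us to add the terms $c_jf_j$ one at a time, whatever their signs, because all the partial sums are in $O$. Hence $O\subset\mathcal{Y}$, and $V\times O\subset C$ by (\ref{rule}) again.
\cqfd

\proofof{Theorem \ref{main}}

Take the matrices (\ref{system}). Property 1 is part of Lemma \ref{fast}.

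For $t\in I_\mu$, let $\hat K_t$ be the closed convex cone of the $(x,y)$ such that $x$ and all the values of $y$ lie in $K_t$. It is invariant under $e^{sB}$ for all real $s$. It is also invariant under $e^{cX_0}$ and $e^{cY_{\pi/2}}$ for $c\geq0$, because $\alpha\geq0$. Let $s,t\geq0$ with $t+s\in I_\mu$. Then $e^{sZ}\hat K_t\subset\hat K_{t+s}$, and the Lie product formula
$$
e^{s(A+uB)}=\lim_{k\to\infty}\bigl(e^{sZ/k}\,e^{sX_0/k}\,e^{sY_{\pi/2}/k}\,e^{suB/k}\bigr)^k
$$
gives $e^{s(A+uB)}\hat K_t\subset\hat K_{t+s}$ for every $u$. Thus $\RR_t(v,0)\subset\hat K_t$ for $t\in I_\mu$. All these cones lie in one closed half-space, which proves Property 2.

Now let $t>\tau(\mu)$, and write $t=t_0+t_1+t_2$ with $t_0>0$, $t_1>\tau(\mu)$ and $t_2>0$. Let $\xi\neq0$. By Lemma \ref{registers}(a), $C^+(\xi)$ contains one of the points $(\pm v,0)$. By (\ref{clock}) and Lemma \ref{discrete}(c), the image of this point under $e^{t_1A}$ has a spanning first component. By Lemma \ref{registers}(b), the closure of $\R_{>0}\,\SG e^{t_1A}\SG\xi$ therefore contains $V\times O$. With Lemma \ref{fast} this gives
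\begin{equation}\label{forward}
V\times O\subset\overline{\R_{>0}\,\RR_{t_1}\xi}\qquad\mbox{for all }\xi\neq0 .
\end{equation}
Since $-t_2\notin I_\mu$, the same argument applies to $\SG^{-1}e^{-t_2A}\SG^{-1}$, and
\begin{equation}\label{backward}
V\times O\subset\overline{\R_{>0}\,\RR_{t_2}^{-1}\eta}\qquad\mbox{for all }\eta\neq0 .
\end{equation}
Let $\xi,\eta\in\Sp$. The set $\R_{>0}\,\RR_{t_1}\Int(\RR_{t_0})\xi$ is open, and it meets $V\times O$ by (\ref{forward}). By (\ref{backward}) it meets $\R_{>0}\,\RR_{t_2}^{-1}\eta$. Hence $\xi$ is sent to a positive multiple of $\eta$ by an element of $\RR_{t_2}\RR_{t_1}\Int(\RR_{t_0})$, which is an open subset of $\RR_t$. This is Property 3.
\cqfd

\noindent{\bf Remark.} The endpoint of a bilinear system depends continuously on the input for the $L^1$ norm, and the hemisphere of Property 2 is closed. The equalities $T_f=T_e=\tau(\mu)$ thus remain true for essentially bounded, or merely integrable, inputs.


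\section{Characterization of the controllability times}\label{characterization}

\begin{theorem}\label{functions}
For each $d\geq1$ there exist an integer $n$ and matrices $A_0,\dots,A_{d+1},B$ in $\sln(\Q)$ such that the following conditions on a function $\tau:\R^d\to[0,+\infty]$ are equivalent.

(i) $\tau$ is upper semicontinuous.

(ii) $\tau$ is the time $T_f$, or the time $T_e$, of a continuous family of analytic systems on a compact manifold.

(iii) There exists $c\in[0,1]$ such that for all $\lambda\in\R^d$ the bilinear system
$$
(A_0+\lambda_1A_1+\dots+\lambda_dA_d+cA_{d+1},\ B)
$$
on $\Sp$, with $u\in\R$, satisfies $T_f=T_e=\tau(\lambda)$.
\end{theorem}

\proofof{Theorem \ref{functions}}

Condition (iii) implies (ii), and (ii) implies (i) by Theorem \ref{necessity}. For the remaining implication we store the function $\tau$ in the digits of $c$.

Let $(D_i,\rho_i)_{i\geq1}$ be a computable list of all pairs made of a rational open ball of $\R^d$ and a positive rational. Let $O_i$ be the set of real $c$ such that the fractional part of $4^{i-1}c$ lies in $]1/4,3/4[$. Put
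$$
\hat\tau(\lambda,c)=\inf\{\rho_i;\ \lambda\in D_i,\ c\in O_i\}.
$$
The set $\{s>\hat\tau\}$ is the union of the sets $D_i\times O_i\times\,]\rho_i,+\infty[$, so it is effectively open. Theorem \ref{main}, applied to $\hat\tau$, provides $n$ and the matrices.

Let $\tau$ be upper semicontinuous, and let $\mathcal{I}$ be the set of $i$ such that $\tau<\rho_i$ on $D_i$. Then $\tau(\lambda)=\inf\{\rho_i;\ \lambda\in D_i,\ i\in\mathcal{I}\}$. Take $c=\sum_{i\in\mathcal{I}}2\cdot4^{-i}$. The fractional part of $4^{i-1}c$ lies in $[1/2,2/3]$ if $i\in\mathcal{I}$, and in $[0,1/6]$ if not. Hence $c\in O_i$ if and only if $i\in\mathcal{I}$, and $\hat\tau(.,c)=\tau$.
\cqfd

From now on $(W_j)_{j\in\N}$ is a standard enumeration of the r.e. sets of positive rationals.

\begin{theorem}\label{numbers}
There exist an integer $n_0$ and matrices $A_0,A_1,B\in\mathfrak{sl}_{n_0}(\Q)$ such that for every $j\in\N$ the bilinear system $(A_0+jA_1,B)$, with $u\in\R$, satisfies
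\begin{equation}\label{pencil}
T_f=T_e=\inf W_j .
\end{equation}
Consequently a number in $[0,+\infty]$ is the time $T_f$, or the time $T_e$, of a rational system on a sphere if and only if it is upper semicomputable.
\end{theorem}

\proofof{Theorem \ref{numbers}}

Let $\tau(\mu)=\inf W_j$ if $|\mu-j|<1/2$ for some $j\in\N$, and $\tau(\mu)=+\infty$ otherwise. The set $\{s>\tau\}$ is the union of the sets $]j-1/2,j+1/2[\,\times\,]\rho,+\infty[$ over the pairs such that $\rho\in W_j$. It is effectively open, and Theorem \ref{main} gives (\ref{pencil}). The converse part of the last assertion is Theorem \ref{necessity}.
\cqfd

\noindent{\bf Remark.} Let $\mathcal{K}$ be an r.e. set of positive integers which is not recursive. The number $1-\sum_{i\in\mathcal{K}}3^{-i}$ is upper semicomputable but not computable. So there is one controllable bilinear system, with rational matrices, whose controllability time is not computable. For this fixed system no algorithm decides, given a rational $t$, whether it is controllable in time $t$.


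\section{Applications}\label{applications}

In the first two subsections a \textit{rational pair} is a bilinear system $(A,B)$ with $u\in\R$ and $A,B\in\mathfrak{sl}_{n_0}(\Q)$, where $n_0$ is given by Theorem \ref{numbers}. By (\ref{pencil}), from a program that enumerates a set $W$ of positive rationals one can compute a rational pair with $T_f=T_e=\inf W$.

\subsection{Small time controllability}

It is pointed out in \cite{Jouan11}, with an example from \cite{JS72}, that controllability on a compact manifold does not imply small time controllability. The next theorem measures the distance between the two properties.

\begin{theorem}\label{small}
\begin{enumerate}
\item A subset of $\R^d$ is the set of small time controllable members of a continuous family of analytic systems on a compact manifold if and only if it is a $G_\delta$. The family can then be chosen as in Theorem \ref{functions}(iii), with $T_e\leq1$ everywhere.
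\item The set of small time controllable rational pairs is $\Pi^0_2$-complete. It is already $\Pi^0_2$-hard among the pairs with $T_e\leq1$.
\end{enumerate}
\end{theorem}

\proofof{Theorem \ref{small}}

The condition $T_f=0$ means that $T_f<1/i$ for all $i\geq1$. By Theorem \ref{necessity} it defines a $G_\delta$ set of parameters, and a $\Pi^0_2$ set of rational pairs.

Conversely let $\R^d=\Omega_1\supset\Omega_2\supset\cdots$ be open sets. The function $\tau(\lambda)=\inf\{1/i;\ \lambda\in\Omega_i\}$ is upper semicontinuous, is at most $1$, and vanishes exactly on $\bigcap_i\Omega_i$. Theorem \ref{functions} applies to it.

The set of $j$ such that $W_j$ is infinite is $\Pi^0_2$-complete \cite{Soare87}. Given $j$, let $W$ be the set of the numbers $1/(i+1)$, $i\in\N$, such that $W_j$ has at least $i$ elements. This set is r.e. uniformly in $j$ and contains $1$, and its infimum is $0$ if and only if $W_j$ is infinite.
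\cqfd

By contrast, controllability means that $T_f<\rho$ for some $\rho$, so it is an open condition on the parameter and an r.e. condition on rational pairs.

As an example, let $\tau(a/b)=1/b$ for a fraction in lowest terms with $b\geq1$, and $\tau=0$ on the irrationals. This function is effectively upper semicontinuous. Theorem \ref{main} gives rational matrices such that $(A_0+\lambda A_1,B)$ is controllable for every real $\lambda$, and is small time controllable if and only if $\lambda$ is irrational.

\subsection{Estimates of the controllability time}\label{estimates}

For a controllable rational system, Theorem \ref{necessity} produces upper bounds which converge to $T_f$. One cannot in general tell when they have come close, nor how large the first one will be.

\begin{theorem}\label{noestimate}
\begin{enumerate}
\item No algorithm returns, for every rational pair with $T_e\leq1$, a rational number at distance less than $1/2$ from $T_f$.
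\item No computable function, defined on all rational pairs, bounds $T_f$ from above on the controllable ones.
\end{enumerate}
\end{theorem}

\proofof{Theorem \ref{noestimate}}

Consider a Turing machine. Let $W$ be the set of all positive rationals if it halts, and $W=\{1\}$ if it does not. The corresponding pair has time $0$ in the first case and $1$ in the second, so an algorithm as in 1 would solve the halting problem. Next let $W=\{k\}$ if the machine halts at step $k\geq1$, and $W=\emptyset$ if it never halts. A function as in 2 would give a computable bound on $k$, and would also solve the halting problem.
\cqfd

\noindent{\bf Remark.} If the input of a bilinear system with rational matrices is restricted to $[-1,1]$, and the system is controllable, then $T_f$ is computable. Indeed, by (F2) the set of points that can be steered to a given one in time at most $\epsilon$ has interior points. Hence for a rational $\rho$ with $0<\rho<T_f$ there are $x,y$ such that $y\notin\overline{\A(x,\leq\rho)}$, and conversely this relation implies $\rho\leq T_f$. With bounded inputs, the transition matrices in time at most $\rho$ have a compact closure, which can be computed to any precision by discretizing the input. The relation is thus eventually detected when it holds. This gives lower bounds converging to $T_f$, and Theorem \ref{necessity} gives the upper ones.

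\subsection{Invariant and linear systems on $SL_n(\R)$}

Two traceless matrices also define a right invariant system and a linear system, in the sense of \cite{Jouan11}, on the group $SL_n(\R)$:
$$
(I)\quad \dot g=(A+uB)g,\qquad\qquad (L)\quad \dot g=Ag-gA+uBg,\qquad\qquad u\in\R .
$$
This state space is not compact, and here we determine the time only up to a factor.

\begin{theorem}\label{groups}
For the matrices constructed in Theorem \ref{main} there is a constant $\kappa$, which depends only on $n$, such that for every $\mu$
$$
\tau(\mu)\leq T_f(I)\leq T_e(I)=T_e(L)\leq\kappa\,\tau(\mu).
$$
In particular, small time controllability of right invariant systems on $SL_{n_0}(\R)$, with rational matrices and one unbounded input, is $\Pi^0_2$-hard.
\end{theorem}

It is known that an open subsemigroup of $SL_n(\R)$ which is transitive on the projective space is the whole group \cite{ST95}. The proof below is a version of this fact which keeps track of the time.

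\proofof{Theorem \ref{groups}}

The sets reachable from $g$ at time $t$ are $\RR_tg$ for $(I)$ and $\RR_tge^{-tA}$ for $(L)$. Both systems are thus controllable at exact time $t$ if and only if $\RR_t=SL_n(\R)$. The lower bound follows from Property 2 of Theorem \ref{main}. For the upper bound, fix $t>\tau(\mu)$.

By Lemma \ref{fast} and (F1), the interior of $\SG$ is a nonempty open semigroup. It contains a matrix with distinct eigenvalues whose arguments lie in $\pi\Q$. A power of that matrix is diagonalizable with positive eigenvalues. After a perturbation we obtain $g\in\SG$ and a basis $e_1,\dots,e_n$ in which $g=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$, with $\gamma_1>\dots>\gamma_n>0$.

By Property 3, the open set of matrices $\R_{>0}\,\Int(\RR_t)$ contains some $h$ with $he_1\in\R e_n$. Perturbing the other columns, we may assume that for $2\leq k\leq n-1$ the minor of $h$ on rows $1,\dots,k-1$ and columns $2,\dots,k$ is nonzero. For $a\in\R^{n-1}$, let $h(a)$ be obtained from $h$ by putting $a$ in the first $n-1$ entries of the first column. Let $\Delta_k(a)$ be its leading principal minor of order $k$. The map $\Delta=(\Delta_1,\dots,\Delta_{n-1})$ is linear and triangular with nonzero diagonal. The affine maps
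$$
a\longmapsto\Bigl((\gamma_1\cdots\gamma_k)^{-j}\ \mathrm{tr}\,\Lambda^k\bigl(h(a)g^j\bigr)\Bigr)_{1\leq k\leq n-1}
$$
converge to $\Delta$ as $j\to\infty$. For large $j$ they therefore vanish at points $a_j$ which tend to $0$. A positive multiple of $h(a_j)g^j$ then lies in $\Int(\RR_t)g^j$, an open subset of $\overline{\RR_t}$. Its characteristic polynomial is $X^n+(-1)^n$, so its power $2n$ is the identity. Hence $\mathcal{V}=\overline{\RR_{2nt}}$ is a neighborhood of the identity.

By Lemma \ref{fast}, $\mathcal{V}$ is invariant under conjugation by $e^{sB}$. Let $M$ be a matrix with a single nonzero block, off the diagonal, for the splitting $V\times\TP$. By (\ref{conjugation}), $e^{sB}Me^{-sB}$ tends to $0$ when $s$ tends to one of $\pm\infty$. Therefore $I+M\in\mathcal{V}$. In a basis adapted to the splitting, each elementary matrix is of this form or is a commutator of two matrices of this form. By Gaussian elimination $\mathcal{V}^c=SL_n(\R)$, for an integer $c$ which depends only on $n$.

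So $\RR_{2nct}$ is dense. Since $\RR_\epsilon$ has interior points, $\RR_{2nct+\epsilon}=SL_n(\R)$ for all $\epsilon>0$, and we can take $\kappa=2nc$. The last assertion follows from the reduction used for Theorem \ref{small}.
\cqfd


\end{document}
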